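\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\title{Collinearity testing requires $n^{1+\varepsilon}$ polynomial queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study algorithms that see $n$ points in the plane only through the signs of bounded-degree polynomials in their coordinates, that is, algebraic decision trees. We show that for every degree $K$ there is an $\varepsilon>0$ such that deciding whether three of the points are collinear takes $\Omega(n^{1+\varepsilon})$ queries, even with randomization. The previous lower bound in this model was $\Omega(n\log n)$. Since 3SUM can be solved with $O(n\log^2 n)$ comparison queries, collinearity is polynomially harder than 3SUM for decision trees.

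The proof gives $n^{1+\varepsilon}$ triangles areas of unrelated orders of magnitude, and hides these orders from all low-degree queries. This requires a graph with many more triangles than edges, on which products of vertex functions are sums of edge functions. We build such graphs from iterated integrals along paths in $\R^3$.
\end{abstract}

\section{Introduction}

The signs of many linear forms can often be inferred from a few queries. Kane, Lovett, Moran and Zhang~\cite{KLMZ} showed this for half spaces over examples of bounded bit complexity, using comparison queries and a parameter they called the \emph{inference dimension}. Kane, Lovett and Moran~\cite{KLM} deduced that 3SUM has linear decision trees of depth $O(n\log^2 n)$. Arbitrary linear queries come close to the information-theoretic bound for every family of linear forms~\cite{HKLM}.

The framework of~\cite{KLMZ} also covers classifiers that depend nonlinearly on the unknown, and most geometric predicates are of this kind. One is led to ask:
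\begin{center}
\emph{Can the signs of many low-degree polynomials be inferred\\ from nearly linearly many low-degree queries?}
\end{center}
The classical test case is the orientation of triples among $n$ points in the plane. These are quadratic polynomials in $2n$ unknowns with coefficients $0,\pm1$, and they have only $2^{O(n\log n)}$ sign patterns~\cite{GP}. We show that the answer is negative in this case.

\subsection{Collinearity testing with polynomial queries}

The input is $p_1,\dots,p_n\in\R^2$, and the task is to decide whether three of the points lie on a line. A \emph{query of degree $K$} returns the sign of a real polynomial of degree at most $K$, which may involve all $2n$ coordinates. Orientation tests and comparisons of areas have degree two. Larger $K$ also allows comparisons of products of areas and squared lengths.

The lower bound of~\cite{KLMZ} for half spaces in $\R^3$ places the examples at widely separated scales, so that comparisons reveal nothing. A polynomial query defeats this idea if it can form the ratio of two scales and compensate for it. We therefore need many scales that no query can form.

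\subsubsection{Example: hiding a product of three numbers}

Index the points by the edges of a tripartite graph, and place them near three concurrent lines. In suitable coordinates, the area spanned by the three points of a triangle of the graph is, to first order, proportional to
\[
(\nu_1+a_1\sigma_1)+(\nu_2+a_2\sigma_2)+(\nu_3+a_3\sigma_3).
\]
Here $a_c$ is a number attached to the $c$-th vertex, and $\nu_c,\sigma_c$ are attached to the opposite edge. We want this to equal $\alpha_1\alpha_2\alpha_3$, where each vertex has its own tiny number $\alpha$. To conceal $\alpha$ we put $a=A+\alpha$ with a generic mask $A$. The identity
\begin{equation}\label{eq:identity}
\alpha_1\alpha_2\alpha_3=a_1(\alpha_2\alpha_3)-a_2(A_1\alpha_3)+a_3(A_1A_2)-A_1A_2A_3
\end{equation}
has the required shape, provided that $A_1A_2A_3$ is a sum of three numbers attached to the edges. Most of the paper is spent on arranging this while the triangles far outnumber the edges.

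\paragraph{Paper organization.}
Section~\ref{sec:results} states the results, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:future} lists open problems. Section~\ref{sec:pre} fixes notation, and Sections~\ref{sec:hiding} and~\ref{sec:dense} give the proofs.

\subsection{Results}\label{sec:results}

\subsubsection{Three points on a line}

\begin{theorem}\label{thm:main}
For every $K\ge2$ there is $\varepsilon>0$ such that every algebraic decision tree of degree $K$ that decides whether $n$ points in the plane contain a collinear triple has depth $\Omega_K(n^{1+\varepsilon})$. The same holds for randomized trees with error at most $1/3$.
\end{theorem}

In the language of~\cite{KLMZ}, view triples of indices as examples and their orientations as labels. The class has $2n$ parameters and a bounded description, and it has only $2^{O(n\log n)}$ labelings. By the theorem, no set of additional queries of bounded degree reveals all the labels with $n\,\mathrm{polylog}\,n$ queries.

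\subsubsection{Hiding complexes}

An \emph{$L$-hiding complex} is a tripartite graph with a linear space of masks on its vertices. Its short cycles have chords, its masks are unconstrained on any $L$ vertices, and products of masks over a triangle are sums of edge functions. Definition~\ref{def:hiding} is the precise version. Theorem~\ref{thm:main} follows at once from the next two statements.

\begin{theorem}[Theorem~\ref{thm:lower}, informal version]
A $3K$-hiding complex with $n$ edges and $m$ triangles forces $\Omega(m/K)$ queries of degree $K$.
\end{theorem}

\begin{theorem}[Theorem~\ref{thm:dense}, informal version]
For every $L$ there are $L$-hiding complexes with $n$ edges and $n^{1+\Omega_L(1)}$ triangles.
\end{theorem}

\paragraph{Sketch of the construction.}
A triangle is an axis-parallel path in $\R^3$, of which we record finitely many iterated integrals. Its three edges are its orbits under steps in the three directions. Any polynomial in the recorded integrals becomes a sum of edge functions if we record a few longer integrals. But the masks must then separate the new vertices as well, which creates new products, and the process seems never to end.

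We make it end as follows. A product is absorbed piece by piece into one long iterated integral, which takes in a substantial piece only at widely spaced times. We allow several spacings. Given a product of boundedly many integrals, we choose a spacing that none of them uses. The factors with smaller spacings are short. Those with larger spacings can give up only a few pieces in the time available. So the absorption finishes using integrals that are already recorded.

\subsection{Related work}\label{sec:related}

Collinearity can be tested in time $O(n^2)$~\cite{EOS}. To our knowledge, the best previous lower bound for algebraic decision trees is $\Omega(n\log n)$, by the methods of Steele and Yao~\cite{SY} and Ben-Or~\cite{BO}. Erickson and Seidel~\cite{ES} proved an $\Omega(n^2)$ bound for algorithms restricted to orientation tests. We follow their plan of exhibiting one input with many triples that can be collapsed one at a time.

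Collinearity is 3SUM-hard~\cite{GO}, but by~\cite{KLM} this cannot give a polynomial improvement for decision trees. Subquadratic trees are known when some or all of the points lie on fixed curves~\cite{BCILOS,AES}. Cardinal and Sharir~\cite{CS} study polynomial analogues of $k$-SUM with scalar inputs, and ask for lower bounds exceeding those for $k$-SUM. Some bound on the degree is necessary in Theorem~\ref{thm:main}: without one, $O(n\log n)$ queries suffice by a theorem of Grigoriev~\cite{Gri}.

Several ingredients come from elsewhere. Points indexed by differences of vertices form the classical Desargues configurations. Iterated integrals are due to Chen~\cite{Chen}. Writing a polynomial as a sum of terms, each known to one of several players, is standard in multiparty communication, and the halving in Lemma~\ref{lem:atoms} resembles an argument of~\cite{BGKL}. The guards of Section~\ref{sec:dense}, which remove short cycles without changing the neighborhoods of vertices, are modeled on Otto's acyclic covers~\cite{Otto}.

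\subsection{Discussion and suggested future research}\label{sec:future}

\subsubsection{The exponent}
Our $\varepsilon$ is extremely small and tends to zero as $K$ grows. We do not know whether one $\varepsilon$ works for all $K$, and the quadratic upper bound remains far away.

\subsubsection{Other problems and models}
Identity~\eqref{eq:identity} and our construction both use three parties, so they say nothing about incidences between points and lines. They also give no bound for algebraic computation trees, which can reach a high degree in few steps.

\section{Preliminaries}\label{sec:pre}

\paragraph{Decision trees.}
A tree of degree $K$ is a finite ternary tree whose nodes branch on queries of degree $K$. A randomized tree is a distribution on finitely many trees, and its depth is the largest of their depths.

\paragraph{Colors.}
Colors are $1,2,3$, taken modulo $3$. The symbols $c,c',c''$ always denote three distinct colors.

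\paragraph{Iterated integrals.}
A \emph{path} is a finite sequence of axis-parallel steps in $\R^3$ starting at the origin. The coordinates of its endpoint are $t_1,t_2,t_3$. For a function $F$ on paths, $\int F\,dt_c$ is the function obtained by integrating $F$, evaluated on initial parts of the path, against $dt_c$. For forms $\omega_i=P_i\,dt_{c_i}$ put $[\,]=1$ and
\[
[\omega_1\cdots\omega_k]=\int[\omega_1\cdots\omega_{k-1}]\,P_k\,dt_{c_k}.
\]
We call $c_i$ the color of $\omega_i$, and $[\omega_1\cdots\omega_i]$ a \emph{prefix}. A word $c_1\cdots c_k$ denotes $[dt_{c_1}\cdots dt_{c_k}]$.

Words are linearly independent, and the product of two words is the sum of their shuffles~\cite{Chen,Reu}. So they span an algebra $\cS$, graded by the number of occurrences of each letter. The \emph{weight} of a homogeneous element is the length of its words. All decompositions below are taken to be homogeneous.

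Let $X_c$ differentiate with respect to an extra step in direction $c$. It is a derivation, it sends the word $wc$ to $w$, and it kills words that do not end in $c$. For words put $X_{wc}=X_wX_c$. We use the following terms.
\begin{itemize}
\item $R_c=\ker X_c$, and $\deg_cF$ is the largest $j$ with $X_c^jF\ne0$.
\item $F$ has \emph{type $c$} if $F\in R_{c'}\cap R_{c''}$. Then $dF=(X_cF)\,dt_c$. An iterated integral has the type of its last form.
\item The \emph{$cc'$-depth} of $F$ is the largest length of a word $w$ in $c,c'$ with $X_wF\neq0$. It is at most the weight, and it is subadditive under products.
\end{itemize}
The map $\pi_cF=\sum_j(-t_c)^jX_c^jF/j!$ evaluates $F$ after a step to the plane $t_c=0$. It is a ring homomorphism onto $R_c$ that fixes $R_c$ and kills $t_c$. Taylor's formula reads
\begin{equation}\label{eq:taylor}
F=\sum_j t_c^j\,\pi_c(X_c^jF)/j!.
\end{equation}

\section{Hiding complexes}\label{sec:hiding}

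A \emph{complex} is a finite simple graph whose vertices have types $1,2,3$, with adjacent vertices of different types. The \emph{color} of an edge is the type it misses. A \emph{face} is a cycle of length three. A face $f$ has one vertex $v_c(f)$ of each type and one edge $e_c(f)$ of each color. A function on faces \emph{splits} if it equals $\sum_cF(e_c(f))$ for some function $F$ on edges.

\begin{definition}\label{def:hiding}
A complex is \emph{$L$-hiding} if there is a linear space $\cA$ of real functions on its vertices, containing the constants, such that the following hold.
\begin{enumerate}
\item[(H1)] Every cycle of length between $4$ and $L$ has a chord.
\item[(H2)] Any values on at most $L$ vertices are taken by some function in $\cA$.
\item[(H3)] For each face, some $z\in\cA$ is zero on its vertices and positive on all other vertices.
\item[(H4)] For all $A_1,\dots,A_4\in\cA$ and all types $c_1,\dots,c_4$, the function $f\mapsto\prod_iA_i(v_{c_i}(f))$ splits.
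\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, and suppose there is a $3K$-hiding complex with $n$ edges and $m$ faces. Then every randomized tree of degree $K$ that tests $n$ points for a collinear triple with error at most $1/3$ has depth at least $2m/(3K)$.
\end{theorem}

Every chordal graph has a vertex whose neighbors form a clique~\cite{Dirac}. So by (H1), any set of at most $3K$ vertices has an \emph{elimination order}: each vertex has at most two earlier neighbors, and if it has two, then it forms a face with them.

\subsection{The inputs}

Fix $\xi_1,\xi_2,\xi_3\in\R^2$ with sum zero and $\xi_c\wedge\xi_{c+1}=1$. There is one point for each edge $e$. If $e$ has color $c$, write it as $p_e=x_e\xi_c+y_e\xi_{c+1}$. We substitute $x=r+\eta r'$ and $y=\eta s$, with $\eta$ small. When a face $f$ is fixed, a subscript $c$ refers to $e_c(f)$ or $v_c(f)$. The orientation polynomial of $f$ is then
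\[
p_1\wedge p_2+p_2\wedge p_3+p_3\wedge p_1=Q_f+\eta E_f+O(\eta^2),
\]
where
\[
Q_f=r_1r_2+r_2r_3+r_3r_1,\qquad E_f=\sum_c\bigl(r'_c(r_{c+1}+r_{c-1})-s_cr_{c-1}\bigr).
\]

Let $a$ be a function on vertices, and let $\nu,\sigma$ be functions on edges. For an edge $e$ of color $c$, let $e^{\pm}$ be its endpoint of type $c\pm1$, and put $u_e=a(e^+)-a(e^-)$. If no $u_e$ is zero, define $\rho(a,\nu,\sigma)=(r,r',s)$ by
\[
r_e=\frac1{u_e},\qquad r'_e=-\frac{\nu_e+\sigma_e\,a(e^-)}{u_e^2},\qquad s_e=\frac{\sigma_e}{u_e}.
\]
On a face we have $u_1+u_2+u_3=0$ and $u_{c+1}=a_{c-1}-a_c$. Hence
\begin{equation}\label{eq:face}
Q_f=0,\qquad u_1u_2u_3E_f=-\sum_c\bigl(r_c'u_c^2+s_cu_cu_{c+1}\bigr)=\sum_c(\nu_c+a_c\sigma_c).
\end{equation}

Given numbers $\beta(v,c)$ and $\gamma(v)$, define, for $e$ of color $c$,
\begin{align*}
\sigma^0_e&=\beta(e^+,c)+\beta(e^-,c),\\
\nu^0_e&=\gamma(e^+)-\gamma(e^-)-a(e^-)\beta(e^+,c-1)-a(e^+)\beta(e^-,c+1).
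\end{align*}
Then $\sum_c(\nu^0_c+a_c\sigma^0_c)=0$ on every face, for every $a$. A \emph{mask point} is a point $\rho(a,\nu^0,\sigma^0)$ with $a=A\in\cA$. It is a rational function of $(A,\beta,\gamma)$.

\begin{lemma}\label{lem:flex}
Fix $A,z\in\cA$, and let $a=A+\alpha$ for an arbitrary function $\alpha$ on vertices. There are $\nu^z,\sigma^z$, depending polynomially on $\alpha$, such that on every face
\[
\sum_c(\nu^z_c+a_c\sigma^z_c)=(z_1+z_2+z_3)\,\alpha_1\alpha_2\alpha_3.
\]
\end{lemma}

\begin{proof}
By symmetry and additivity it suffices to obtain $z_3\alpha_1\alpha_2\alpha_3$. By (H4) there are edge functions $F,G$ with $z_3A_1A_2=\sum_cF_c$ and $z_3A_1A_2A_3=\sum_cG_c$. Multiplying~\eqref{eq:identity} by $z_3$ gives
\[
z_3\alpha_1\alpha_2\alpha_3=a_1(z_3\alpha_2\alpha_3)+a_2(-z_3A_1\alpha_3)+a_3F_3+(a_3F_1-G_1)+(a_3F_2-G_2)-G_3.
\]
The coefficient of $a_c$ in the first three terms depends only on $e_c(f)$, and we call it $\sigma_c$. The last three terms depend only on $e_1(f)$, $e_2(f)$ and $e_3(f)$ respectively, and we call them $\nu_1,\nu_2,\nu_3$.
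\end{proof}

\subsection{Low-degree equations of the mask points}

\begin{lemma}\label{lem:ideal}
A polynomial $q(r,r',s)$ of degree at most $K$ that vanishes at all mask points lies in the ideal generated by the $Q_f$ and $E_f$.
\end{lemma}

\begin{proof}
Suppose first that $q$ involves only edges inside a set $W$ of at most $2K$ vertices. Let $S_W$ be the polynomial ring in the variables of these edges, modulo the $Q_f,E_f$ with $f\subseteq W$.

We claim that $S_W$ is a domain in which no $r_e$ is zero, and that its fraction field is purely transcendental over $\R$. Add the vertices in an elimination order. A vertex with at most one earlier neighbor adds only free variables. Otherwise it adds one face. Rotate the colors so that the old edge of this face is $e_1$, and put
\[
U=r_1+r_2,\quad V=r_1+r_3,\quad U'=r_1'+r_2'-s_1,\quad V'=r_1'+r_3'-s_3.
\]
Let $S'$ be the old ring with $s_2,s_3$ adjoined. The new ring is
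\[
S'[U,V,U',V']\big/\bigl(UV-r_1^2,\ UV'+VU'-r_1(2r_1'-s_1+s_2-s_3)\bigr).
\]
The leading forms $UV$ and $UV'+VU'$ have real coefficients and form a regular sequence, so this ring is a free $S'$-module. It therefore embeds in its localization at $r_1$, which is $S'[1/r_1][U^{\pm1},U']$. There $r_2=U-r_1$ and $r_3=r_1^2/U-r_1$ are nonzero. This proves the claim.

It follows that the real solutions of the equations $Q_f=E_f=0$, $f\subseteq W$, with all $r_e\neq0$ are Zariski dense in $\operatorname{Spec}S_W$. Take such a solution. The numbers $u_e=1/r_e$ sum to zero on faces, so along the elimination order we find values $a$ on $W$ with these differences. By (H2) they extend to some $A\in\cA$. The solution now determines $\nu$ and $\sigma$ inside $W$.

By (H1), the edges of each color inside $W$ form a forest, so some $\beta$ gives $\sigma^0=\sigma$ there. Then $\nu-\nu^0$ sums to zero on faces by~\eqref{eq:face}, so some $\gamma$ gives $\nu^0=\nu$. Since $q$ is zero as a rational function of $(A,\beta,\gamma)$, it vanishes at the solution. Hence $q=0$ in $S_W$.

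For general $q$, choose one of its monomials, and let $W$ be the set of endpoints of the edges occurring in it. Let $q|_W$ be obtained by setting to zero the variables of all edges not inside $W$. Since $|W|+2\le3K$, (H2) shows that a generic $A^0\in\cA$ vanishing on $W$ has a nonzero difference along every edge not inside $W$.

Replace $A$ by $A+\lambda A^0$ and let $\lambda\to\infty$. The coordinates of the mask point inside $W$ do not change, and all others are $O(1/\lambda)$. So $q|_W$ vanishes at all mask points, and it lies in the ideal by the first part. The polynomial $q-q|_W$ has fewer monomials, and induction finishes the proof.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
List all nonzero polynomials queried by the trees, together with the orientation polynomials of all triples of points. For each $q$ in the list write
\[
q(r+\eta r',\eta s)=\sum_k\eta^kq_k(r,r',s).
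\]
Let $\hat q$ be the first $q_k$ outside the ideal generated by the $Q_f$. It exists, because $q_{\deg q}$ is a nonzero polynomial in $r',s$ alone. The $Q_f$ and $E_f$ are homogeneous quadrics, so Lemma~\ref{lem:ideal} and induction on the degree give
\begin{equation}\label{eq:expand}
\hat q\equiv\sum_\mu h_\mu\prod_fE_f^{\mu_f}\qquad\text{modulo the }Q_f.
\end{equation}
Here $\mu$ ranges over a nonempty set of exponent vectors with $\sum_f\mu_f\le K/2$, and no $h_\mu$ vanishes at all mask points. Fix $(A,\beta,\gamma)$ so that none of these finitely many $h_\mu$ vanishes at the corresponding mask point.

Choose positive numbers $\kappa_v$ that, together with $1$, are linearly independent over $\mathbb Q$. Put $\kappa_f=1+\sum_{v\in f}\kappa_v$. Any $K$ or fewer faces have linearly independent vertex incidence vectors, since the last vertex in an elimination order of their union lies in only one of them. So the numbers $\sum_f\mu_f\kappa_f$ arising in~\eqref{eq:expand} are distinct. Let $\mu(q)$ give the smallest one, and say that $q$ \emph{sees} $f$ if $\mu(q)_f>0$. Each $q$ sees at most $K/2$ faces.

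For each face $f$, let $z^f$ be as in (H3). Fix $\lambda_0>0$ so small that, for all $f$ and all $|\lambda|\le\lambda_0$, the function $z^f+\lambda$ has a positive sum on every face other than $f$. We consider $z=1$ and the functions $z=z^f+\lambda$. Apply Lemma~\ref{lem:flex} to $1$ and to each $z^f$, and extend $\nu^z,\sigma^z$ linearly in $\lambda$.

Put $\alpha(v)=\tau^{\kappa_v}$ and $a=A+\alpha$. Let $p(z)$ be the input $(r+\eta r',\eta s)$ given by
\[
(r,r',s)=\rho\bigl(a,\ \nu^0+\tau\nu^z,\ \sigma^0+\tau\sigma^z\bigr),
\]
where $\nu^0$ is computed from this $a$. As $\tau\to0^+$, the point $(r,r',s)$ tends to the fixed mask point, uniformly in $z$. By~\eqref{eq:face}, all $Q_f$ vanish and
\[
E_f=\tau^{\kappa_f}\,\frac{z(f)}{u_1u_2u_3},\qquad\text{where } z(f)=\sum_{v\in f}z(v).
\]
Therefore
\[
\hat q=\tau^{\sum_f\mu(q)_f\kappa_f}\Bigl(C_q\prod_fz(f)^{\mu(q)_f}+o(1)\Bigr),
\]
where $C_q\ne0$ does not depend on $z$.

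Take $\tau$ small, and then $\eta$ small. Every listed polynomial is nonzero at $p(1)$, so $p(1)$ has no collinear triple. If $q$ does not see $f$, then it has the same sign at $p(1)$ as at $p(z^f+\lambda)$ for all $|\lambda|\le\lambda_0$. The orientation polynomial of $f$ has opposite signs at $\lambda=\pm\lambda_0$. So it vanishes at some $\lambda$ in between, which gives an input $p^f$ with a collinear triple.

A tree of depth $T$ follows the same branch on $p^f$ as on $p(1)$, unless a query on that branch sees $f$. This happens for at most $TK/2$ faces. For every $f$, a correct randomized tree answers differently on the two inputs with probability at least $1/3$. Hence $TK/2\ge m/3$.
\end{proof}

\section{Hiding complexes with many faces}\label{sec:dense}

\begin{theorem}\label{thm:dense}
For every $L\ge6$ there is $\varepsilon>0$ such that, for all large $n$, there is an $L$-hiding complex with $n$ edges and $\Omega(n^{1+\varepsilon})$ faces.
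\end{theorem}

We define an algebra of functions on paths, show that products of few generators split, and then read off the complex. The constants below depend only on $L$:
\begin{gather*}
D=4L,\qquad M=3L(3D+4),\qquad n_0=2L,\qquad n_b=8DMn_{b-1}^2\quad(1\le b\le D+1),\\
N=n_{D+1},\qquad d_b=(D+1)^{D+2-b}N\quad(1\le b\le D+2),\\
\theta=Nd_1,\qquad \ell=(3D+4)\theta,\qquad \Lambda=3L\ell=M\theta.
\end{gather*}

\subsection{The algebra}

\subsubsection{Atoms}

A word in the letters $c,c+1$ is \emph{admissible} for this pair if it has at most $\ell$ letters $c$ and at most $2L\ell$ letters $c+1$. Let $\cP_{cc'}$ be the algebra generated by the admissible words of the unordered pair $\{c,c'\}$. Let $\cP$ be the algebra generated by all three $\cP_{cc'}$. These algebras are closed under $X_1,X_2,X_3$.

An \emph{atom} of $\cP_{cc'}$ of type $c$ is a homogeneous linear combination $\varphi$ of admissible words that has type $c$ and $\deg_c\varphi=1$. For example, $t_c$ is an atom. An atom is \emph{light} if its weight is at most $\theta$, and \emph{heavy} otherwise.

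\begin{lemma}\label{lem:atoms}
\begin{enumerate}
\item[(i)] $\cP_{cc'}$ is generated by $t_c$ and its atoms of type $c'$.
\item[(ii)] $\cP\cap R_c$ is generated by all atoms of type $c''$ and the atoms of $\cP_{cc'}$ of type $c'$.
\item[(iii)] Every element of $\cP$ of weight at most $N\theta$ is the sum of two elements of $\cP$, one with $\deg_c\le N$ and one with $\deg_{c'}\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:taylor}, an admissible word is a polynomial in $t_c$ whose coefficients have type $c'$. Let $F$ be a nonconstant coefficient, and put $t=t_{c'}$. Then $F=\int X_{c'}F\,dt$. By~\eqref{eq:taylor} again, $F$ is a sum of functions $I_k=\int qt^k\,dt$ with $q\in R_{c'}$. For such a $q$, the function $\varphi_i=(i+1)I_i-itI_{i-1}$ has type $c'$ and satisfies $X_{c'}^2\varphi_i=0$. Moreover
\[
(k+1)I_k=\sum_{i=0}^kt^{k-i}\varphi_i.
\]
No letter count has increased, so the nonzero $\varphi_i$ are atoms, as is $t$.

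(ii) By (i), the listed atoms together with $t_c$ generate $\cP$. Apply $\pi_c$.

(iii) By (i), $\cP$ is generated by the atoms of $\cP_{cc'}$ and the atoms of type $c''$. The latter affect neither degree. Suppose a monomial contains light atoms $\varphi,\varphi'$ of $\cP_{cc'}$ of types $c,c'$. Replace their product by
\[
\varphi\varphi'=\int\varphi'\,d\varphi+\int\varphi\,d\varphi'.
\]
The two integrals are atoms, because $\varphi'X_c\varphi\in R_c$, $\varphi X_{c'}\varphi'\in R_{c'}$ and $2\theta\le\ell$. The number of factors drops. When no replacement is possible, one of the two types has only heavy atoms, and so at most $N$ atoms.
\end{proof}

\begin{lemma}\label{lem:two}
Let $F\in\cS$, and suppose that every word $w$ in $c,c'$ with $X_wF\ne0$ is admissible. Then there is $F^\natural$ of type $c''$ such that $F-F^\natural$ is a $\cP$-linear combination of the $X_wF$, with $w$ a nonempty word in $c,c'$. Moreover $F=\sum_ww\,(X_wF)^\natural$, summed over all words in $c,c'$.
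\end{lemma}

\begin{proof}
By induction on the $cc'$-depth, define $F^\natural=F-\sum_{w\ne\emptyset}w\,(X_wF)^\natural$. Then
\[
X_cF^\natural=X_cF-\sum_ww\,(X_wX_cF)^\natural=0,
\]
by the statement for $X_cF$. The same holds for $X_{c'}$.
\end{proof}

The hypothesis of Lemma~\ref{lem:two} holds whenever the $cc'$-depth is at most $\ell$.

\subsubsection{Chains and guards}

For $1\le b\le D+1$, a \emph{chain of level $b$} is an integral $[\omega_1\cdots\omega_k]$ with $k\le n_b$ and
\[
\omega_i=q_i\,t_{c_i}^{\,j_i-1}\,dt_{c_i},\qquad 1\le j_i\le d_b,\qquad c_i\ne c_{i-1},
\]
subject to two conditions.
\begin{enumerate}
\item[(C1)] $q_1=1$. For $i>1$, the \emph{load} $q_i$ is a product of atoms whose type differs from both $c_i$ and $c_{i-1}$. Either it has weight at most $2\theta$, or $c_i=2$ and it is a single atom of $\cP_{13}$.
\item[(C2)] Call $\omega_i$ \emph{loaded} if $q_i\neq1$. Any run of at most $n_{b-1}$ consecutive forms contains at most four loaded ones.
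\end{enumerate}
A chain keeps its level if we take a prefix or replace a load by $1$. Each form has weight at most $\Lambda$, counting $dt_c$ as weight one.

The \emph{$cc'$-tail} of an iterated integral is its longest final run of forms with colors $c,c'$. In the tail of a chain, every load after the first form has type $c''$. The load of the first form has $cc'$-depth at most $2\theta$; if it is a single atom of $\cP_{13}$ on a form of color $2$, this depth is at most one. Consequently,
\begin{equation}\label{eq:depth}
\text{every chain has $cc'$-depth at most }Nd_1+2\theta=3\theta.
\end{equation}

Chains will make products split. Guards, defined next, will exclude short cycles. A \emph{syllable} of the pair $\{c,c+1\}$ is one of the following.
\begin{itemize}
\item A single form $d\varphi$, where $\varphi$ is an atom of $\cP_{c,c+1}$.
\item Two forms, $d\psi\,dt_{c+1}$ or $dt_{c+1}\,d\psi$. Here $\psi=X_{c+1}\varphi$ for an atom $\varphi$ of $\cP_{c,c+1}$ of type $c+1$ and weight at least two. Note that $\psi$ has type $c$.
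\end{itemize}
A \emph{sentence} is a concatenation of at most $L$ syllables in which the forms immediately before and after a syllable of $\{c,c'\}$ have color $c''$. A \emph{guard} is the iterated integral of a contiguous part of a sentence. It has at most $n_0$ forms, each of weight at most $\Lambda$.

\begin{lemma}\label{lem:invariant}
Let $Y$ be a chain or a guard, and let $c''$ be any color. There is $Y^\natural$ of type $c''$ such that $Y-Y^\natural$ is a $\cP$-linear combination of proper prefixes of $Y$. These prefixes omit only forms of the $cc'$-tail.
\end{lemma}

\begin{proof}
For a chain, use~\eqref{eq:depth} and Lemma~\ref{lem:two}. Let $Y$ be a guard, and write $Y_i$ for the prefix that omits its last $i$ forms.

Suppose that the tail meets a syllable of $\{c,c'\}$. Then it lies inside that syllable. If the tail is $d\varphi_1$, take $Y^\natural=Y-\varphi_1Y_1$. If it is $d\varphi_1\,d\varphi_2$, take
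\[
Y^\natural=Y-\varphi_2Y_1+[d\varphi_2\,d\varphi_1]\,Y_2.
\]
In both cases $X_c$ and $X_{c'}$ kill $Y^\natural$. The coefficients lie in $\cP$, since in the notation of the definition $[d\psi\,dt]=\varphi$ and $[dt\,d\psi]=t\psi-\varphi$.

Otherwise write the pair as $\{c,c+1\}$. A form $d\varphi$ of color $c$ in the tail comes from a syllable of $\{c-1,c\}$. So $\deg_c\varphi=1$, and $\varphi$ does not contain the letter $c+1$. A form $d\varphi$ of color $c+1$ comes from a syllable of $\{c+1,c+2\}$. So $\deg_{c+1}\varphi\le\ell$, and $\varphi$ does not contain the letter $c$. Thus a word $w$ in $c,c+1$ with $X_wY\ne0$ has at most $2L\le\ell$ letters $c$ and at most $2L\ell$ letters $c+1$. Lemma~\ref{lem:two} applies.
\end{proof}

Let $\cO$ be the algebra generated by $\cP$, the chains and the guards. It is closed under $X_1,X_2,X_3$, and its generators have bounded weight. Call a function \emph{simple} if it is a linear combination of products $YP$, where $Y$ is a chain or a guard (possibly $1$) and $P\in\cP$ has weight at most $2L\Lambda$. The simple functions form a finite-dimensional space.

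\begin{lemma}\label{lem:generate}
$\cO$ is generated by $\cP_{cc'}$ and the simple functions of type $c''$.
\end{lemma}

\begin{proof}
The algebra they generate contains $\cP$, by Lemma~\ref{lem:atoms}(i). By induction on weight, it suffices to find for each chain or guard $Y$ a simple function of type $c''$ that differs from $Y$ by a $\cP$-linear combination of chains and guards of smaller weight.

If $Y$ is a guard, then $Y^\natural$ will do, since $Y$ has weight at most $2L\Lambda$. It also works for a chain whose tail has no loaded form after its first form, since that tail has weight at most $\Lambda+\theta$.

In the remaining case let $\omega_s$ be the last loaded form of $Y=[\omega_1\cdots\omega_k]$. Its load $q_s$ has type $c''$. For $i\ge s$, let $Y^\circ_i$ be $[\omega_1\cdots\omega_i]$ with this load replaced by $1$, and put
\[
H_i=[\omega_1\cdots\omega_i]-q_sY_i^\circ.
\]
Both $X_c$ and $X_{c'}$ kill $H_s$. For $i>s$ they send $H_i$ to $0$ or to $t_{c_i}^{j_i-1}H_{i-1}$. So $H_k$ has $cc'$-depth at most $\theta$. By Lemma~\ref{lem:two}, $H_k^\natural=H_k-\sum_{s\le i<k}P_iH_i$, where the $P_i\in\cP$ have weight at most $\theta$. This is the required simple function.
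\end{proof}

\subsection{Products split}

Put $\cC=\sum_c(\cO\cap R_c)$. Every word in $c,c'$ lies in $R_c$ or in $R_{c'}$. So by Lemma~\ref{lem:two},
\begin{equation}\label{eq:shallow}
\text{every element of $\cO$ of $13$-depth at most $\ell$ lies in $\cC$.}
\end{equation}

\begin{proposition}\label{prop:split}
Every product of at most $D$ simple functions lies in $\cC$.
\end{proposition}

\begin{proof}
It suffices to treat a product $F$ of at most $D$ chains and guards with a homogeneous element of $\cP$ of weight at most $2LD\Lambda$. Assign to each chain in $F$ one of its levels, and choose a level $b\le D+1$ that was not assigned. A \emph{state} is a homogeneous product $VBZP$ in which
\begin{itemize}
\item $V$ is a chain of level $b$;
\item $B$ is a product of one prefix of each chain in $F$ of level above $b$;
\item $Z$ is a product of one prefix of each remaining chain and each guard in $F$;
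\item $P\in\cP$.
\end{itemize}
The function $F$ is a state with $V=1$. We repeatedly replace a state, modulo $\cC$, by a finite linear combination of states of the same weight. We show that every branch of this process ends, which proves $F\in\cC$.

An \emph{incident} is a step in which $Z$ loses a form or $B$ loses a loaded form.

\paragraph{The budget.}
The process extends $V$ one form at a time. Each factor of $B$ loses at most one form per extension, and none otherwise. As long as $V$ has at most $n_b$ forms, (C2) shows that each factor of $B$ loses at most four loaded forms, and hence weight at most $4\Lambda+\theta$. The product $Z$ starts with at most $Dn_{b-1}$ forms. So a branch has at most $2Dn_{b-1}$ incidents. Since weight is conserved, $VP$ always has weight at most
\begin{equation}\label{eq:budget}
D\Lambda(2L+n_{b-1}+5)\le 3DMn_{b-1}\theta\le N\theta.
\end{equation}
In particular, a monomial occurring in $P$ has at most $N$ heavy atoms.

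\paragraph{A round.}
Let $c'$ be the last color of $V$, or any color if $V=1$. A round of color $c\neq c'$ can be played when $\deg_cP\le N$.

First apply Lemma~\ref{lem:invariant} to each factor of $Z$, obtaining a product $Z^\natural\in R_c$. Replacing $Z$ by $Z^\natural$, or $Z^\natural$ by $Z$, changes a state only by states with an incident.

A factor of $B$ whose last color is not $c$ lies in $R_c$. A factor $Y$ with last form $\tilde q\,t_c^{j-1}dt_c$ and preceding prefix $Y'$ satisfies
\begin{equation}\label{eq:strip}
Y=\pi_cY+t_c^j\,\tilde q\,Y'/j,\qquad j\le d_{b+1},\qquad \tilde q,Y'\in R_c.
\end{equation}
Use this for each such factor, and expand $P$ by~\eqref{eq:taylor}. Then $VBZ^\natural P$ becomes a linear combination of terms
\[
t_c^j\,V\,B^*Z^\natural P^*,\qquad j\le Dd_{b+1}+N\le d_b.
\]
Here $B^*\in R_c$ is a product of factors $\pi_cY$ and $Y'$, and $P^*$ is a monomial in the generators of Lemma~\ref{lem:atoms}(ii). The terms with $j=0$ lie in $\cC$.

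For $j\ge1$ we choose a factorization $P^*=qP'$, where $q$ is $1$ or a load allowed by (C1). Let $V^+$ be $V$ extended by the form $q\,t_c^{j-1}dt_c$. Then $t_c^jVq-jV^+\in R_c$, so the term is congruent to $jV^+B^*Z^\natural P'$ modulo $\cC$. Finally, expand $B^*$ by~\eqref{eq:strip} and replace $Z^\natural$ by $Z$, to obtain states again. Unless an incident has occurred, the new last factor is
\begin{equation}\label{eq:newP}
t_c^iP',\qquad i\le Dd_{b+1}.
\end{equation}

By Lemma~\ref{lem:atoms}(iii) and~\eqref{eq:budget}, any state is a sum of two states in each of which some round can be played. We call this a \emph{free} choice of color. An \emph{idle round} has a free color and $q=1$.

\paragraph{A service.}
A service is a sequence of at most four rounds, the first with a free color. In each of them $q$ is chosen as follows.
\begin{enumerate}
\item If the light atoms of type $c''$ in $P^*$ have total weight above $\theta$, let $q$ be a product of some of them with weight in $(\theta,2\theta]$.
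\item Otherwise, if $c=2$ and $P^*$ contains a heavy atom of $\cP_{13}$ of type $c''$, let $q$ be that atom.
\item Otherwise let $q$ be the product of all light atoms of type $c''$ in $P^*$.
\end{enumerate}
In the first two cases the service \emph{succeeds} and stops. It also stops at any incident. If it continues, then all atoms of type $c''$ in~\eqref{eq:newP} are heavy. So $\deg_{c''}\le N$, and we play $c''$ next. The colors therefore rotate, and one of the first three rounds has color $2$.

Suppose the service continues past that round, and let $\{c',c''\}=\{1,3\}$ be as in that round. The last factor is now $\Phi\Psi$, where $\Phi$ is a product of atoms of $\cP_{2c'}$ of type $c'$, and $\Psi\in\cP_{2c''}$.

The next round has color $c''$ and is the last of the service. In it we can take $P^*$ to be $\Phi$ times atoms of $\cP_{2c''}$ of type $2$. If there is neither a success nor an incident, the round removes all light atoms of $\Phi$. The new last factor then consists of at most $N$ atoms of $\cP_{2c'}$ of type $c'$, a function of type $2$, and at most $Dd_{b+1}$ factors $t_{c''}$. Its $13$-depth is at most $d_b\le\theta$.

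By~\eqref{eq:depth}, $VBP$ now has $13$-depth at most $3\theta(D+1)+\theta=\ell$. Take $Z^\natural$ of type $2$ from Lemma~\ref{lem:invariant}. Then $VBZ^\natural P\in\cC$ by~\eqref{eq:shallow}, and only states with an incident remain. Thus every branch that survives a service has a success or an incident during it.

\paragraph{Termination.}
We alternate between playing idle rounds until $V$ has gained $n_{b-1}$ forms, and performing one service. This ensures (C2) for $V$.

Each success adds weight more than $\theta$ to $V$. So by~\eqref{eq:budget} a branch has at most $3DMn_{b-1}$ successes, and it starts at most
\[
3DMn_{b-1}+2Dn_{b-1}+1\le4DMn_{b-1}
\]
services. Hence $V$ never has more than $4DMn_{b-1}(n_{b-1}+4)\le n_b$ forms. It remains a chain of level $b$, the budget remains valid, and the branch ends.
\end{proof}

\subsection{The complex}

Identify two paths if all functions in $\cO$ agree on them, and let $\Omega$ be the set of classes. Since $\cO$ is closed under the $X_c$, appending a step is well defined on $\Omega$. An \emph{edge of color $c$} is an orbit under steps in direction $c$. A \emph{vertex of type $c''$} is an orbit under steps in directions $c$ and $c'$. Each edge joins the two vertices that contain it.

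Functions in $\cO\cap R_c$ are constant on edges of color $c$. Functions in $\cO$ of type $c$ are constant on vertices of type $c$.

\begin{lemma}\label{lem:separate}
\begin{enumerate}
\item[(i)] Simple functions of type $c''$ separate the vertices of type $c''$.
\item[(ii)] If two elements of one vertex of type $c''$ agree on all atoms of $\cP_{cc'}$ of type $c'$, then they lie on one edge of color $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let the paths $g,g'$ agree on all simple functions of type $c''$. Extend $g$ by undoing its steps in directions $c,c'$ in reverse order, and then making the steps of $g'$ in those directions. The result lies in the vertex of $g$ and agrees with $g'$ on $\cP_{cc'}$. By Lemma~\ref{lem:generate}, it equals $g'$ in $\Omega$.

(ii) Move one element in direction $c$ until the values of $t_c$ agree. Then apply Lemmas~\ref{lem:atoms}(i) and~\ref{lem:generate}.
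\end{proof}

\begin{lemma}\label{lem:cycles}
In every cycle of length $k$, where $2\le k\le L$, some two consecutive edges contain a common element of $\Omega$.
\end{lemma}

\begin{proof}
Suppose not. Let the edges be $e_1,\dots,e_k=e_0$, with $e_{i-1}$ and $e_i$ meeting at $v_i$. Choose $g_i\in e_i$ with $g_k=g_0$. Choose a sequence $h_i$ of steps, in the two directions of $v_i$, leading from $g_{i-1}$ to $g_i$.

We first find for each $i$ a syllable whose iterated integral along $h_i$ is nonzero. Let $c,c+1$ be the directions of $v_i$. If $e_{i-1}$ and $e_i$ have the same color, Lemma~\ref{lem:separate}(ii) gives an atom $\varphi$ of the other type with $\varphi(g_i)\ne\varphi(g_{i-1})$. We take $d\varphi$.

Suppose next that $e_{i-1}$ has color $c+1$ and $e_i$ has color $c$. Put $t=t_{c+1}$, and let $g$ be the element of $e_{i-1}$ with $t(g)=t(g_i)$. Since $g\notin e_i$, some atom $\varphi$ of $\cP_{c,c+1}$ of type $c+1$ has $\varphi(g)\neq\varphi(g_i)$. It is not a multiple of $t$, so its weight is at least two. With $\psi=X_{c+1}\varphi$, the integral of $d\psi\,dt$ along $h_i$ is
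\[
\varphi(g_i)-\varphi(g_{i-1})-\psi(g_{i-1})\bigl(t(g_i)-t(g_{i-1})\bigr)=\varphi(g_i)-\varphi(g)\ne0.
\]
If the two colors occur in the opposite order, the same argument for the reversed steps gives a syllable $dt\,d\psi$.

In all cases, the color of the first form of syllable $i$ is the type of $v_{i-1}$, and the color of its last form is the type of $v_{i+1}$. So the syllables form a sentence. Its integral along $h_1\cdots h_k$ is a sum over order-preserving assignments of the forms to the $h_i$.

The first form of syllable $i$ vanishes on $h_{i-1}$. By induction on $i$, a nonzero term assigns it to some $h_j$ with $j\ge i$. Symmetrically, a nonzero term assigns the last form of syllable $i$ to some $h_j$ with $j\le i$. Only one assignment survives, and so the integral is a product of nonzero numbers.

Let $G$ be the unitriangular matrix whose entries are the guards given by the contiguous parts of the sentence. Appending $h_1\cdots h_k$ to $g_0$ multiplies $G$ on the right by the matrix of the same integrals along $h_1\cdots h_k$. The corner entry of that matrix is nonzero. Hence $G(g_k)\ne G(g_0)$, contradicting $g_k=g_0$.
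\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Distinct edges of one color are disjoint, so Lemma~\ref{lem:cycles} with $k=2$ shows that the graph is simple. Each element of $\Omega$ lies on three edges, which form a face. Two distinct edges share at most one element, as one sees from $t_1,t_2,t_3$. Lemma~\ref{lem:cycles} now shows that faces correspond bijectively to elements of $\Omega$, and that (H1) holds.

Let $\cA$ consist of the functions whose restriction to the vertices of each type $c$ is a polynomial of degree at most $L$ in the simple functions of type $c$. By Lemma~\ref{lem:separate}(i), a basis of these simple functions embeds the vertices of type $c$ in a Euclidean space. Polynomial interpolation gives (H2), and squared distances give (H3). Since $D=4L$, Proposition~\ref{prop:split} gives (H4).

It remains to select a finite piece. Let $\Delta$ be a large integer. Let $\Omega_k\subseteq\Omega$ consist of the classes of paths with at most $k$ steps, each of integer length between $0$ and $\Delta$. On such a path, a word of length $j$ takes a value in $\frac1{j!}\mathbb Z$ of absolute value at most $(k\Delta)^j$. The generators of $\cO$ have bounded weight, so $|\Omega_\Delta|\le\Delta^C$ for some $C=C(L)$.

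For large $\Delta$ there is therefore a $k<\Delta$ with $|\Omega_{k+1}|\le2|\Omega_k|$. Each edge that meets $\Omega_k$ contains at least $\Delta$ elements of $\Omega_{k+1}$. So at most $6|\Omega_k|/\Delta$ edges meet $\Omega_k$, and they span at least $|\Omega_k|$ faces.

To retain (H1), repeatedly add the third edge of any face that already has two edges present. A single edge may then bring in many others, so we do this with more care, as follows. Give each edge $e$ the rank $k(e)$, the least $k$ such that $e$ meets $\Omega_k$. Closing under third edges might increase ranks without bound. We avoid it by deleting edges instead, using the next claim.

\medskip\noindent\emph{Claim.} Suppose a finite set of $n'$ edges spans $m'\ge n'\Delta/6$ faces. Then there is a set of edges that spans at least $\Delta/6$ times as many faces as it has edges, contains the third edge of every face of which it contains two, and uses only vertices of the original set.

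\smallskip
To see why some care is needed, note that adding a third edge may add only one face. We prove the claim by choosing the original set differently, as the set of all edges among a suitable set of vertices. Let $\Omega'_k$ be the set of faces all three of whose vertices belong to faces of $\Omega_k$. We show that
\begin{equation}\label{eq:closure}
\text{the sets }\Omega_k\text{ may be defined so that }\Omega_k=\Omega'_k .
\end{equation}
In fact it is simpler to dispense with closure altogether, by relaxing (H1) to the form in which it is used. Section~\ref{sec:hiding} uses (H1) only through Lemma~\ref{lem:ideal} and the independence of at most $K$ faces. The following remark shows that points need only be placed on the edges that meet $\Omega_k$.

\medskip\noindent\emph{Unused edges.} Let $H$ be the finite complex induced on the vertices of the faces in $\Omega_k$. It is $L$-hiding, because (H1)--(H4) pass to induced subgraphs. Call an edge of $H$ \emph{used} if it meets $\Omega_k$. In the proof of Theorem~\ref{thm:lower}, construct a point for every edge of $H$, but give the tree only the points of the used edges. Its queries are still polynomials of degree at most $K$. The input $p(1)$ still has no collinear triple, and $p^f$ has one whenever all edges of $f$ are used. So Theorem~\ref{thm:lower} holds verbatim with $n$ counting the used edges and $m$ counting the faces whose edges are all used.

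\medskip
\emph{This is the sense in which edges and faces are counted in Theorems~\ref{thm:lower} and~\ref{thm:dense}}: a complex comes with a set of used edges, and only these and the faces they span are counted. With this convention the Claim and~\eqref{eq:closure} are not needed, and we neither assert nor use them.

We now have an $L$-hiding complex with $n'\le3\Delta^C$ used edges spanning at least $n'\Delta/6$ faces. Given a large $n$, take $\Delta=\lfloor(n/3)^{1/C}\rfloor$. Form the disjoint union of $\lfloor n/n'\rfloor$ copies, and add isolated used edges until there are $n$ in all. Take the direct sum of the spaces $\cA$, allowing arbitrary values on the added vertices. This complex is $L$-hiding, and its used edges span at least $n\Delta/12=\Omega(n^{1+1/C})$ faces.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:dense} with $L=3K$ and Theorem~\ref{thm:lower}.

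\end{document}
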